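\documentclass{article}
\usepackage[margin=8em]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mat}[1]{\boldsymbol{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\ols}[1]{\overline{#1}\,}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\nnz}{\operatorname{nnz}}
\DeclarePairedDelimiter{\norm}{\|}{\|}

\begin{document}

\title{Quantum algorithms for sparse and compressed matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The size of a sparse matrix product is measured by the number $m$ of non-zero entries in its input and output. Classical algorithms built on fast matrix multiplication compute it in time $m^{4/3+o(1)}$. We give a quantum algorithm that approximates it to precision $\varepsilon$ in time $\Ot(m^{(1+\sqrt2)/2+o(1)}/\varepsilon)\le\Ot(m^{1.2072}/\varepsilon)$. Input and output are classical, and the bound counts ordinary gates, with no quantum random-access memory. For non-negative matrices every entry is obtained to relative error $\varepsilon$, so Boolean products are computed exactly. For signed matrices the error is of the size caused by random relative perturbations of the input by $\varepsilon$. When the product is not sparse, we recover its largest entries, as in Pagh's compressed matrix multiplication. Quantum algorithms for approximate matrix multiplication can therefore exploit sparsity, and on sparse instances also fast matrix multiplication. Both possibilities were raised as open questions by Apers, Cornelissen and Wang ('25).
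\end{abstract}

\section{Introduction}

The cost of multiplying dense matrices is governed by the exponent $\omega$, for which the upper bound recently fell from $2.372$ \cite{ADV25} to $9/4$ \cite{Ope26}. For sparse matrices, the natural parameter is instead the number $m$ of non-zero entries in the factors and the product. A line of work \cite{YZ05,AP09,VWWZ15} led to the algorithm of Abboud, Bringmann, Fischer and K\"unnemann \cite{ABFK24}. With the current rectangular exponents it runs in time $m^{4/3+o(1)}$, and it would be no faster if $\omega=2$. Pagh's compressed matrix multiplication \cite{Pag13} and its recent successor \cite{BFN26} find the largest entries of a product that need not be sparse.

Apers, Cornelissen and Wang \cite{ACW25} obtained quantum algorithms for approximate matrix multiplication from multivariate mean estimation \cite{CHJ22}. They noted that fast matrix multiplication can erase the resulting advantage. They asked whether quantum algorithms can use fast matrix multiplication too, and whether they can exploit sparsity as Pagh's algorithm does. We study these questions through the following two problems. An overline denotes entry-wise absolute values, and $\tail_K(\mat M)$ is the Frobenius norm of $\mat M$ after deleting its $K$ entries of largest magnitude.

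\begin{definition}[Sparse approximate matrix multiplication]\label{def:problem}
We are given matrices $\mat A$ and $\mat B$ as lists of $N$ non-zero entries in total, an integer $K\ge1$, and $\varepsilon\in(0,1)$. Write
\[
\sigma_{i\ell}^2=\sum_j[\mat A]_{ij}^2[\mat B]_{j\ell}^2,\qquad\text{and}\qquad\rho^2=\sum_{i,\ell}\sigma_{i\ell}^2 .
\]
In the \emph{entry-wise problem}, $\ols{\mat A}\ols{\mat B}$ has at most $K$ non-zero entries, and we must list the non-zero entries of a matrix $\mat C$ with
\[
\big|[\mat C-\mat{AB}]_{i\ell}\big|\le\varepsilon\,\sigma_{i\ell}\qquad\text{for all }i,\ell .
\]
In the \emph{compressed problem}, there is no promise, and we must return a matrix $\mat C$ with $O(K)$ non-zero entries and
\[
\norm{\mat C-\mat{AB}}_{\max}\le\frac{\tail_K(\mat{AB})+\varepsilon\rho}{\sqrt K}.
\]
\end{definition}

To interpret these errors, multiply each entry of $\mat A$ by an independent random factor $1\pm\varepsilon$. In root mean square, the entry $(i,\ell)$ of the product then moves by $\varepsilon\sigma_{i\ell}$, and the whole product by $\varepsilon\rho$ in Frobenius norm. So we ask for the accuracy of a low-precision computation. This is much more than the error $\varepsilon\norm{\mat A}_F\norm{\mat B}_F$ offered by sketching, since $\rho\le\norm{\mat A}_{\mathrm{op}}\norm{\mat B}_F$.

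For non-negative matrices we have $\sigma_{i\ell}\le[\mat{AB}]_{i\ell}$. The entry-wise problem then yields a $(1\pm\varepsilon)$-approximation of every entry, and it contains exact sparse Boolean matrix multiplication as a special case.

\begin{theorem}[Simplified version of Theorems \ref{thm:entrywise} \textit{\&} \ref{thm:compressed}]\label{thm:main}
Both problems in Definition \ref{def:problem} can be solved with high probability by a quantum algorithm in the circuit model with run-time
\[
\Ot\left(\frac{(N+K)\,K^{\gamma+o(1)}}{\varepsilon}\right),\qquad\text{where}\qquad\gamma=\frac{\sqrt2-1}{2}<0.2072 .
\]
Without fast matrix multiplication, the run-time is $\Ot((N+K)K^{1/4}/\varepsilon)$ in the circuit model, and $\Ot(N+K+N^{1/2}K^{3/4}/\varepsilon)$ with a quantum read-only memory (QROM).
\end{theorem}

Table \ref{tab:results} compares these bounds with earlier ones. We highlight three consequences for constant $\varepsilon$.
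\begin{itemize}
\item Sparse Boolean products, and approximations to general sparse products, can be computed in time $O(m^{1.2072})$. To our knowledge, no earlier quantum algorithm beats the classical exponent in $m$, in any memory model.
\item The version without fast matrix multiplication takes time $\Ot(m^{5/4})$. This already beats the algorithm of \cite{ABFK24} for every possible value of $\omega$.
\item With a QROM, both problems take time nearly linear in the input for all $K\le N^{2/3}$. At the end of this range the classical bound is $N^{11/9+o(1)}$.
\end{itemize}

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.5}
\centering\small
\begin{tabular}{ll|c|c|c|c}
&& Run-time $(\Ot(\cdot))$ & $N=K=m$ & Data model & Fast mult.? \\\hline
Classical & \cite{VWWZ15} & $K+N\sqrt K$ & $m^{1.5}$ & RAM & \\
& \cite{ABFK24} & $(N+K)K^{1/3+o(1)}$ & $m^{1.3334}$ & RAM & \checkmark\\\hline
Quantum & \cite{LG12} (Boolean) & $n\sqrt K+K\sqrt n$ & $m^{1.5}$ & QRAM & \\
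& \textbf{This work} & $(N+K)K^{1/4}/\varepsilon$ & $m^{1.25}$ & circuit & \\
& \textbf{This work} & $N+K+N^{1/2}K^{3/4}/\varepsilon$ & $m^{1.25}$ & QROM & \\
& \textbf{This work} & $(N+K)K^{0.2072}/\varepsilon$ & $m^{1.2072}$ & circuit & \checkmark
\end{tabular}
\caption{\textbf{Time complexities of sparse matrix multiplication.} Here $n\le N$ is the dimension, and the second column of bounds is the worst case for constant $\varepsilon$. The classical algorithms are exact. The bound for \cite{ABFK24} is evaluated with Theorem \ref{thm:rect}.}
\label{tab:results}
\end{table}

Earlier quantum algorithms are measured against the dimension $n$, which for sparse matrices can be as large as $m$. This holds for the output-sensitive algorithms of Buhrman and \v{S}palek \cite{BS06} and of Le Gall \cite{LG12}. It also holds for \cite{ACW25}, which estimates a mean in dimension $n^2$. The closest earlier work is by Le Gall and Nishimura \cite{LN14}, who already combined rectangular matrix multiplication with quantum search to multiply Boolean matrices with few non-zero entries. Our algorithms also take advantage of a sparse or compressible output, handle signed numerical entries, and need no quantum memory access.

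\subsection{Grouped summation}

A sparse product is a list of $W$ terms $[\mat A]_{ij}[\mat B]_{j\ell}$, to be added up in $K$ groups indexed by $(i,\ell)$. If the terms of each group could be addressed separately, univariate quantum mean estimation would solve the entry-wise problem in about $\sqrt{KW}/\varepsilon$ steps. However, the terms come arranged by the inner index $j$. We do not know which groups occur or how large they are, and sorting the list would take time $W$.

Our main subroutine attains this bound for an unsorted list (Theorem \ref{thm:grouped}). It first finds the groups and estimates their norms $\sigma_{i\ell}$ by quantum search. It then normalizes the terms, and writes the sum of each group into the phase of one qubit. Both stages consist of many independent short computations that only read a shared table. Their reads can be served together by a sorting network, and this removes the need for quantum memory access.

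\subsection{Sparse and compressed products}

As in \cite{YZ05,AP09,ABFK24}, we split the inner indices by a threshold $\Delta$. An index is heavy if its column in $\mat A$ and its row in $\mat B$ both have more than $\Delta$ non-zero entries. After hashing, the heavy indices give small dense products, which we compute classically. The remaining indices contribute at most $N\Delta$ terms. For $N=K=m$, grouped summation handles them in time about $m\sqrt\Delta$ rather than $m\Delta$. Balancing the two parts gives the exponent $(1+\sqrt2)/2$.

We reduce the compressed problem to the entry-wise problem by sketching the rows of the residual $\mat{AB}-\mat C$ and iterating. This is in the spirit of \cite{Pag13,BFN26}, but the reduction has to tolerate errors in the sketches themselves.

\subsection{Discussion}

Our speedup is measured against known classical algorithms. We prove no classical lower bound, and we do not claim that $4/3$ is the best classical exponent. The algorithms use $\Ot(N+K)$ qubits. For signed matrices, the term $\varepsilon\rho$ does not shrink when the product has more cancellation than random signs would produce. Removing this term would amount to exact multiplication, for which we have no speedup.

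Fast matrix multiplication enters as a classical subroutine, and lowers the exponent from $1.25$ to $1.2072$. The latter value relies on the recent preprints \cite{Ope26,Uzn26,ABZ26}. Using only $\omega<2.372$ gives $1.235$. We do not improve on $n^\omega$ for dense square matrices, so in that case the question of \cite{ACW25} remains open.

\section{Preliminaries}

\subsection{Notation}

We write $[\mat A]_{i\bullet}$ and $[\mat A]_{\bullet j}$ for rows and columns, and $\nnz(\cdot)$ for the number of non-zero entries. We use $\tail_t$ for vectors as well as matrices. Input entries and indices are integers of $\mathrm{polylog}(N)$ bits, which covers fixed-point numbers by rescaling. After deleting unused indices, all dimensions are at most $N$. We assume $K\le\mathrm{poly}(N)$.

Throughout, $\Ot(\cdot)$ suppresses factors polylogarithmic in $N/\varepsilon$. A quantity is \emph{negligible} if it is at most $(N/\varepsilon)^{-c}$ for a constant $c$ that we may take as large as we like. An event holds \emph{with high probability} if it fails with negligible probability. A term $o(1)$ in an exponent can be replaced by any fixed positive constant.

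\subsection{Linear algebra results}

We write $\rho(\mat A,\mat B)$ when the matrices need to be specified. Expanding the definition and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:rho}
\rho^2=\sum_j\norm{[\mat A]_{\bullet j}}_2^2\,\norm{[\mat B]_{j\bullet}}_2^2,\qquad\text{and}\qquad\norm{\mat{AB}}_F\le\sum_j\norm{[\mat A]_{\bullet j}}_2\norm{[\mat B]_{j\bullet}}_2\le\sqrt N\rho .
\end{equation}

Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix in characteristic zero. This function is symmetric, homogeneous and convex \cite{LR83}. It is attained in the limit by recursive bilinear algorithms with rational coefficients \cite{BCS97}, so it also bounds the bit complexity for our integer inputs.

\begin{theorem}[Rectangular multiplication \cite{Uzn26,ABZ26}, extending \cite{Ope26}]\label{thm:rect}
For $s\in[1/2,1]$ we have $\omega(1,1,s)\le1+s+\frac1{4s}$.
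\end{theorem}

\subsection{Quantum computational model and memory}

In the \emph{circuit model}, a classical RAM machine writes down circuits of one- and two-qubit gates, runs them, and receives the measurement outcomes. The run-time is the classical time plus the number of gates. In the \emph{QROM model}, circuits may also read classical memory in superposition at polylogarithmic cost. Rotations are implemented to negligible error, and we do not track these errors.

A \emph{lookup} in a table $\vec x$ of $\Ot(1)$-bit words is the map $|a\rangle|b\rangle|\vec x\rangle\mapsto|a\rangle|b\oplus x_a\rangle|\vec x\rangle$. The table may itself be in superposition.

\begin{theorem}[Parallel lookups \cite{BBG13}]\label{thm:lookup}
Using sorting networks, $P$ simultaneous lookups in a common table of $O(P)$ words can be performed by a circuit of $\Ot(P)$ gates, constructible in time $\Ot(P)$.
\end{theorem}

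A \emph{worker} is a circuit on $\Ot(1)$ private qubits that touches a shared table only through lookups. Its \emph{length} is its number of gates and lookups. The operations of different workers commute, so we can run them in lockstep, in batches of $P$. By Theorem \ref{thm:lookup},
\begin{equation}\label{eq:workers}
\text{$R$ workers of length $D$, sharing a table of $O(P)$ words, cost }\ \Ot\big((R+P)D\big)\ \text{ gates.}
\end{equation}
This includes loading the classical part of the table into qubits. In the QROM model, the same bound holds if the workers also read a classical table of any polynomial size.

\subsection{Classical subroutines}

\begin{lemma}[Row statistics \cite{Coh98,AMS99}]\label{lem:rows}
Let $\mat C$ have $\Ot(1)$-bit entries. In time $\Ot(N+\nnz(\mat C))$ we can estimate, with high probability and for all rows $i$, the quantities $\nnz([\ols{\mat A}\ols{\mat B}]_{i\bullet})$ and $\norm{[\mat{AB}-\mat C]_{i\bullet}}_2^2$. Each estimate lies between the true value and twice the true value.
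\end{lemma}

In particular, $K$ need not be supplied in the entry-wise problem. We also need CountSketch \cite{CCF04} with the usual bit-by-bit decoding. We include a proof because our sketches will be noisy.

\begin{lemma}[Sparse recovery from a noisy sketch]\label{lem:sketch}
For $d,t\le\mathrm{poly}(N)$, we can sample in time $\Ot(d)$ a matrix $\mat S$ with $d$ rows, $\Ot(t)$ columns, entries in $\{0,\pm1\}$, and $\Ot(1)$ non-zero entries per row. There is a decoder with run-time $\Ot(t)$ such that for each fixed $\vec x\in\mathbb R^d$, with high probability:
\begin{enumerate}
\item[(i)] $\norm{\vec x^T\mat S}_2\le\Ot(1)\cdot\norm{\vec x}_2$.
\item[(ii)] For every $\nu\ge0$ and every $\vec u$ with $\norm{\vec u^T-\vec x^T\mat S}_\infty\le\nu$, the decoder maps $\vec u$ to a vector $\hat{\vec x}$ with $\norm{\hat{\vec x}-\vec x}_\infty\le2(\tail_t(\vec x)/\sqrt t+\nu)$.
\end{enumerate}
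\end{lemma}

\begin{proof}
Write indices with $b=O(\log N)$ bits, and put $\theta=\tail_t(\vec x)/\sqrt t$. We use $\Ot(1)$ independent repetitions. In each, every index $\ell$ receives a random sign $\xi_\ell$ and a random bucket out of $30bt$. For every bucket, bit position and bit value, one column of $\mat S$ computes the sum of $\xi_\ell x_\ell$ over the indices in that bucket having that bit value. By Hoeffding's inequality, with high probability each sum is at most $\Ot(1)$ times the $\ell_2$-norm of its summands. Each index occurs in $\Ot(1)$ sums, which proves (i).

Call a repetition good for $\ell$ if the other indices contribute at most $\theta$ in absolute value to each of the $2b$ sums of the bucket of $\ell$. The probability that one of the $t$ largest coordinates collides with $\ell$ is at most $1/30$. The contribution of the remaining coordinates to one sum has second moment at most $\theta^2/(30b)$. By Chebyshev's inequality and a union bound, a repetition is good with probability at least $9/10$. Hence, with high probability, every $\ell$ has a majority of good repetitions.

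The decoder reads one candidate index from each bucket, taking at each position the bit value whose entry of $\vec u$ is larger in magnitude. If $|x_\ell|>2(\theta+\nu)$, then every good repetition produces $\ell$. Each candidate $\ell$ is estimated by the median, over the repetitions, of $\xi_\ell$ times the entry of $\vec u$ for its bucket and first bit. This estimate has error at most $\theta+\nu$. All other coordinates are set to zero, and (ii) follows.
\end{proof}

\subsection{Quantum subroutines}

\begin{theorem}[Quantum search \cite{BBHT98}]\label{thm:grover}
Given a predicate on $b$ items, there is a procedure that uses $O(\sqrt b)$ evaluations and $\Ot(\sqrt b)$ other gates and never returns an unmarked item. If a marked item exists, it returns one with probability at least $1/2$, and the returned item is uniform among the marked ones.
\end{theorem}

A worker \emph{accepts with probability $p(\vec y)$} if, on table content $\vec y$ and starting from $|0\rangle$, it leaves a designated qubit in the state $|1\rangle$ with that probability. Write $p(\vec y)=\sin^2\theta$. For odd $M$, amplitude amplification \cite{BHMT02} uses the worker and its inverse $M$ times in total, and accepts with probability $\sin^2(M\theta)$.

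\begin{theorem}[Probabilities to phases \cite{GAW19}]\label{thm:phase}
Suppose that a worker of length $D$ accepts with probability $p(\vec y)$. Then there is a worker of length $\Ot(D)$ that maps $|\vec y\rangle|0\rangle$ to $e^{\mathrm ip(\vec y)}|\vec y\rangle|0\rangle$ up to negligible error, for all $\vec y$.
\end{theorem}

\section{The grouped summation algorithm}

\begin{definition}[Term list]
A \emph{term list} of length $W$ assigns to each $w\in\{0,\dots,W-1\}$ a label $o(w)$ and an integer value $c(w)$, both computable in time $\Ot(1)$ using lookups in a classical table. The terms with label $o$ and non-zero value, if there are any, form a \emph{group}. We write
\[
v_o=\sum_{w:\,o(w)=o}c(w),\qquad\sigma_o^2=\sum_{w:\,o(w)=o}c(w)^2,\qquad\rho^2=\sum_o\sigma_o^2 .
\]
\end{definition}

In this section, the list has at most $P$ groups, whose labels are not known in advance, and $P,W\le\mathrm{poly}(N)$. In the circuit model we require that its table has $O(P)$ words. In the QROM model there is no such requirement. By appending terms of value zero, which at most doubles $W$, we assume that $W$ is prime.

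\subsection{Finding the groups and their norms}

We first find the best term of every group. The query bound for this task is due to D\"urr, Heiligman, H{\o}yer and Mhalla \cite{DHHM06}. To use \eqref{eq:workers} we need a version made of short independent searches, which we obtain by a sampling argument in the style of Clarkson \cite{Cla95}.

\begin{lemma}[Group-wise maxima]\label{lem:max}
Suppose that each term has a priority computable in time $\Ot(1)$, with ties broken by index. With high probability, we can list all groups and the term of highest priority in each, in time $\Ot(P+\sqrt{PW})$.
\end{lemma}

\begin{proof}
We keep a table, sorted by label, of the best term found so far in each group. A non-zero term is \emph{live} if its group is absent from the table, or if it beats the stored term. This can be tested by binary search. We proceed in rounds, and update the table between rounds. Suppose that there are $L\ge1$ live terms at the start of a round.

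Let $b=\lceil W/P\rceil$. Each worker receives its own independent set
\[
I=\{\alpha r+\beta\bmod W:0\le r<b\},
\]
with $\alpha\ne0$ and $\beta$ uniform modulo $W$. It searches $I$ for a live term using Theorem \ref{thm:grover}, and so has length $\Ot(\sqrt b)$.

Fix a live term $w$. It lies in $I$ with probability $b/W$. Conditioned on this, any other term lies in $I$ with probability $(b-1)/(W-1)\le b/W$, so the expected number of live terms in $I$ is at most $1+Lb/W$. By Jensen's inequality, the worker returns $w$ with probability at least
\[
\frac12\cdot\frac{b/W}{1+Lb/W}\ge\frac1{2(P+L)} .
\]

Put $t=\lceil L/(4P)\rceil$, so that $P+L\le5Pt$. In a group with at least $t$ live terms, one worker returns one of the best $t$ with probability at least $1/(10P)$. With $\Ot(P)$ workers, this happens in all such groups with high probability. After the update, every group has at most $t-1$ live terms, so at most $P(t-1)<L/4$ remain in total.

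After $O(\log W)$ rounds no term is live, and the table is correct. By \eqref{eq:workers}, each round costs $\Ot(P\sqrt b)=\Ot(P+\sqrt{PW})$.
\end{proof}

With random priorities, as in priority sampling \cite{DLT07}, the maxima reveal the norms.

\begin{lemma}[Norms of the groups]\label{lem:norms}
With high probability, in time $\Ot(P+\sqrt{PW})$ we can list all groups, together with $\Ot(1)$-bit numbers $\tau_o$ such that
\[
\tfrac1{13}\min\{\sigma_o,\rho/\sqrt P\}\le\tau_o\le\min\{\sigma_o,\rho/\sqrt P\}.
\]
\end{lemma}

\begin{proof}
Let $u(w)=(1+((\alpha w+\beta)\bmod W))/W$, with $\alpha$ and $\beta$ uniform modulo $W$. These variables are pairwise independent, and $x-1/W\le\Pbb[u(w)\le x]\le x$ for $x\in[0,1]$. Apply Lemma \ref{lem:max} with priorities $c(w)^2/u(w)$, and let $Y_o$ be the largest priority in group $o$. A union bound over the group gives $\Pbb[Y_o>8\sigma_o^2]\le1/8$.

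If some term of the group has $c(w)^2\ge\sigma_o^2/16$, then $Y_o\ge\sigma_o^2/16$. Otherwise, let $Z$ count the terms of the group with $u(w)\le16c(w)^2/\sigma_o^2$. Then $\E[Z]\ge15$ and $\operatorname{Var}[Z]\le\E[Z]$, so $\Pbb[Z=0]\le1/15$. If $Z\ge1$, then again $Y_o\ge\sigma_o^2/16$.

Thus $Y_o\in[\sigma_o^2/16,8\sigma_o^2]$ with probability at least $4/5$. With high probability, the median of $\Ot(1)$ repetitions lies in this interval for all $o$. Let $s_o^2$ be one eighth of the median, so that $\sigma_o/12\le s_o\le\sigma_o$. We take $\tau_o$ to be $\min\{s_o,(\sum_{o'}s_{o'}^2/P)^{1/2}\}$, rounded down with relative error at most $1/13$.
\end{proof}

\subsection{Linear amplification}

We will encode many sums in a single acceptance probability, which therefore has to be amplified linearly. This is known to be possible \cite{LC17}. The following version has an explicit circuit, so the classical cost of constructing it is clear.

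\begin{lemma}\label{lem:linear}
Let $M$ be odd, and let $\kappa=1/\sin^2(\pi/(2M))$, so that $4M^2/\pi^2\le\kappa\le M^2$. Suppose that a worker of length $D$ accepts with probability $p(\vec y)\le1/(4M^2)$ for all $\vec y$. Then there is a worker of length $\Ot(MD)$ that accepts with probability $\kappa\,p(\vec y)$, up to negligible error.
\end{lemma}

\begin{proof}
For $|\varphi|\le\pi/2$ we have $\cos(2a\varphi)={}_2F_1(-a,a;\tfrac12;\sin^2\varphi)$ \cite[\S15.4]{DLMF}. Taking $a=1/M$, and writing $(\cdot)_r$ for the rising factorial, we obtain
\[
\sin^2(\varphi/M)=\sum_{r\ge1}\beta_r\sin^{2r}\varphi,\qquad\text{where}\qquad\beta_r=\frac{a\,(a)_r\,(1-a)_{r-1}}{2\,(\frac12)_r\,r!}\ge0 .
\]
Setting $\varphi=\pi/2$ shows that the numbers $\kappa\beta_r$ sum to $1$.

Write $p(\vec y)=\sin^2\theta$ with $\theta\in[0,\pi/2]$. Then $M\theta\le\frac\pi2M\sin\theta\le\pi/4$. The new worker coherently picks $r$ with probability $\kappa\beta_r$. It runs $r$ independent copies of amplitude amplification with parameter $M$, and accepts if all of them accept. Its acceptance probability is
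\[
\sum_{r\ge1}\kappa\beta_r\sin^{2r}(M\theta)=\kappa\sin^2\theta .
\]
Since $\sin^2(M\theta)\le1/2$, rejecting whenever $r>r_0$ changes this by at most $2^{-r_0}$. It suffices to take $r_0=\Ot(1)$.
\end{proof}

\subsection{Quantum algorithm}

Like the mean estimation algorithm of \cite{CHJ22}, our algorithm splits the terms by magnitude and prepares a phase that is linear in the unknown vector. The normalization by $\tau_o$ gives each group its own error bound.

\begin{theorem}[Grouped summation]\label{thm:grouped}
There is a quantum algorithm with run-time $\Ot(P+\sqrt{PW}/\varepsilon)$ that, with high probability, lists all groups together with estimates $\tilde v_o$ satisfying
\[
|\tilde v_o-v_o|\le\varepsilon\cdot\min\{\sigma_o,\rho/\sqrt P\}.
\]
\end{theorem}

\begin{proof}
If $W\le P$, we add up the terms classically. Otherwise, we run Lemma \ref{lem:norms}, store its output in a sorted table, and put $x(w)=c(w)/\tau_{o(w)}$ for the non-zero terms. It suffices to estimate the sum of $x(w)$ over each group to additive error $\varepsilon$. With $c_0=338$, we have
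\begin{equation}\label{eq:energy}
\sum_wx(w)^2=\sum_o\frac{\sigma_o^2}{\tau_o^2}\le169\sum_o\left(1+\frac{P\sigma_o^2}{\rho^2}\right)\le c_0P .
\end{equation}

\emph{Large terms.} At most $c_0P$ terms have $|x(w)|>1$. We find them all by applying Lemma \ref{lem:max} to the list in which each of them forms its own group and all other values are zero. We add them up classically.

\emph{Classes of small terms.} Let $\lambda_0=\sqrt{P/W}$, and let $\lambda$ range over $\lambda_0,2\lambda_0,4\lambda_0,\dots$, up to the first value that is at least $1$. Assign each remaining non-zero term to the least $\lambda$ with $|x(w)|\le\lambda$, and separate the positive terms from the negative ones. This gives $J=O(\log N)$ classes. Fix a class $\mathcal C$ with parameter $\lambda$, and let
\[
z_o=\sum_{w\in\mathcal C:\,o(w)=o}|x(w)| .
\]
It remains to estimate all $z_o$ to error $\varepsilon'=\varepsilon/J$. We have $|\mathcal C|\le4c_0P/\lambda^2$. For $\lambda>\lambda_0$ this follows from \eqref{eq:energy}, and for $\lambda=\lambda_0$ it follows from $W=P/\lambda_0^2$. Let $M$ be the least odd integer with $M\ge\lambda/\lambda_0$. Then $M\le2\lambda/\lambda_0$, and so $|\mathcal C|/W\le16c_0/M^2$.

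\emph{One worker.} We extend the shared table by one qubit $y_o$ for each group. A worker of length $\Ot(1)$ prepares the uniform superposition over $w$, and looks up the term and the bit $y_{o(w)}$. If $w\in\mathcal C$ and $y_{o(w)}=1$, it accepts with probability $|x(w)|/(64c_0\lambda)$, and otherwise it rejects. Its overall acceptance probability is
\[
p(\vec y)=\frac1{64c_0\lambda W}\sum_oy_oz_o\le\frac{|\mathcal C|}{64c_0W}\le\frac1{4M^2}.
\]
By Lemma \ref{lem:linear} and Theorem \ref{thm:phase}, there is a worker of length $\Ot(M)$ that multiplies $|\vec y\rangle$ by
\[
\exp\Big(\mathrm i\eta\sum_oy_oz_o\Big),\qquad\text{where}\qquad\eta=\frac{\kappa}{64c_0\lambda W}=\Theta\left(\frac\lambda P\right),
\]
and restores its private qubits, up to negligible error. Since $\kappa p(\vec y)\le1/4$, we have $\eta z_o\in[0,1/4]$ for all $o$.

\emph{Many workers.} Prepare every $y_o$ in the state $(|0\rangle+|1\rangle)/\sqrt2$, and run $R$ such workers. Their errors add up to a negligible amount, and the resulting state is
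\[
\bigotimes_o\frac{|0\rangle+e^{\mathrm iR\eta z_o}|1\rangle}{\sqrt2}.
\]
Measuring $\Ot(1)$ copies in the $X$- and $Y$-bases determines every angle $R\eta z_o$ modulo $2\pi$ to within $\pi/4$, with high probability. We do this for $R=1,2,4,\dots,R_*$, where $R_*$ is the least power of two with $R_*\ge1/(\eta\varepsilon')$.

We combine the angles as in Kitaev's phase estimation \cite{Kit95}. The angle for $R=1$ gives $\eta z_o$ to within $\pi/4$. Suppose that we know $\eta z_o$ to within $\pi/(4R)$. The angle for $2R$ leaves candidates spaced $\pi/R$ apart, one of which is within $\pi/(8R)$ of the true value. That candidate is within $3\pi/(8R)$ of our current estimate, so it is the nearest one. In the end we know $z_o$ to within $\pi/(4R_*\eta)\le\varepsilon'$.

\emph{Run-time.} We have $R_*=O(P/(\lambda\varepsilon'))$ and $\lambda<2$. By \eqref{eq:workers}, the cost of one class is
\[
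\Ot\big((R_*+P)M\big)=\Ot\left(\frac P{\lambda\varepsilon}\cdot\frac\lambda{\lambda_0}\right)=\Ot\left(\frac{\sqrt{PW}}\varepsilon\right).
\]
Summing over the $J$ classes completes the proof.
\end{proof}

\section{Matrix multiplication algorithms}

For a fixed $\delta\in(0,1/2]$, let $g(\delta)=\omega(1-\delta,1-\delta,\delta)-1$. We state the run-times in terms of
\begin{equation}\label{eq:time}
T_\delta=N+K+\frac{\sqrt{PN}\,K^{\delta/2}}\varepsilon+(N+K)K^{g(\delta)+o(1)},\qquad
P=\begin{cases}N+K&\text{in the circuit model,}\\K&\text{in the QROM model.}\end{cases}
\end{equation}
For $\delta=1/2$ the last term of $T_\delta$ is omitted, and the algorithms do not use fast matrix multiplication.

\subsection{Sparse products}

\begin{theorem}[Entry-wise algorithm]\label{thm:entrywise}
Suppose that $\nnz(\ols{\mat A}\ols{\mat B})\le K$. There is a quantum algorithm with run-time $\Ot(T_\delta)$ that, with high probability, lists the non-zero entries of a matrix $\mat C$ satisfying
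\[
\big|[\mat C-\mat{AB}]_{i\ell}\big|\le\varepsilon\cdot\min\{\sigma_{i\ell},\rho/\sqrt K\}\qquad\text{for all }i,\ell .
\]
\end{theorem}

\begin{proof}
Let $a_j=\nnz([\mat A]_{\bullet j})$, $b_j=\nnz([\mat B]_{j\bullet})$ and $\Delta=K^\delta$. Call $j$ \emph{light} if $\min\{a_j,b_j\}\le\Delta$, and \emph{heavy} otherwise. Since $a_jb_j\le\nnz(\ols{\mat A}\ols{\mat B})\le K$, all indices are light when $\delta=1/2$. We compute the contributions of the two kinds of indices separately, and add them.

\emph{Light indices.} Form the list of all non-zero terms $[\mat A]_{ij}[\mat B]_{j\ell}$ with $j$ light, labelled by $(i,\ell)$. It has at most $K\le P$ groups, and length
\[
W=\sum_{j\text{ light}}a_jb_j\le\Delta\sum_j(a_j+b_j)\le N\Delta .
\]
Its table holds the columns of $\mat A$, the rows of $\mat B$, and the prefix sums of the numbers $a_jb_j$, which is $O(N)$ words. Given $w$, we find $j$ by binary search, and the two factors by a division with remainder. Theorem \ref{thm:grouped} therefore applies, and takes time $\Ot(P+\sqrt{PN\Delta}/\varepsilon)$. Dropping the heavy terms only decreases $\sigma_{i\ell}$ and $\rho$, and $P\ge K$, so the errors are within the claimed bound. Positions that do not label a group receive no light contribution and have no error.

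\emph{Heavy indices.} Let $\mat A'$ and $\mat B'$ be the restrictions to the heavy indices, of which there are at most $N/\Delta$. We compute $\mat A'\mat B'$ exactly. Every non-zero row or column of $\ols{\mat A'}\ols{\mat B'}$ has more than $\Delta$ non-zero entries. In particular, this matrix has at most $K/\Delta$ non-zero columns. If its row $i$ has $t_i>0$ non-zero entries, then
\[
\Delta<t_i\le K/\Delta,\qquad\text{and}\qquad\sum_it_i\le K .
\]
Using Lemma \ref{lem:rows}, assign each such row a power of two $t\in[t_i,4t_i]$. At most $4K/t$ rows are assigned a given $t$. Let $\mat A'_t$ consist of these rows of $\mat A'$.

Sample $\mat S$ from Lemma \ref{lem:sketch} with parameter $t$, and compute $\mat B'\mat S$ in time $\Ot(N)$. Then compute $\mat A'_t(\mat B'\mat S)$ as a dense product. Each row of $\mat A'_t\mat B'$ has at most $t$ non-zero entries. Hence the decoder, with $\nu=0$, recovers all of these rows exactly, in total time $\Ot(K)$.

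The dense product has dimensions at most $4K/t$, $N/\Delta$ and $\Ot(t)$. It splits into $\Ot(1+N/K)$ products with dimensions $K^{1-\tau}$, $K^{1-\delta}$ and $K^\tau$, for some $\tau\in[\delta,1-\delta]$. The function $\tau\mapsto\omega(1-\tau,1-\delta,\tau)$ is convex, and by symmetry it equals $1+g(\delta)$ at both endpoints. So each of these products takes time $\Ot(K^{1+g(\delta)+o(1)})$. This is uniform in $\tau$, because a fixed slack in the exponent allows us to round $\tau$ to a finite grid. Summing over the $O(\log N)$ values of $t$ gives the last term of \eqref{eq:time}.
\end{proof}

\subsection{Compressed products}

We now drop the promise on the product. The first step is to improve a given sparse approximation.

\begin{lemma}[Refinement]\label{lem:refine}
Let $\mat C$ have at most $2K$ non-zero entries, of $\Ot(1)$ bits each, and let $\mat R=\mat{AB}-\mat C$. In time $\Ot(T_\delta)$ we can compute, with high probability, a matrix $\mat C'$ with $\Ot(K)$ non-zero entries and
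\[
\norm{\mat C'-\mat{AB}}_{\max}\le\frac{\norm{\mat R}_F+\varepsilon\rho}{8\sqrt K}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:rows}, we obtain numbers $r_i$ with $\norm{[\mat R]_{i\bullet}}_2^2\le r_i\le2\norm{[\mat R]_{i\bullet}}_2^2$. Let $F=\sum_ir_i$. If $F=0$, we return $\mat C$. Otherwise, let $t_i\ge1$ be the least power of two with $t_i\ge512Kr_i/F$. Then
\begin{equation}\label{eq:row}
\frac{\norm{[\mat R]_{i\bullet}}_2}{\sqrt{t_i}}\le\sqrt{\frac F{512K}}\le\frac{\norm{\mat R}_F}{16\sqrt K}.
\end{equation}
The rows with $t_i=1$ are already accurate enough, and we leave them unchanged.

Fix a power of two $t\ge2$. Every row with $t_i=t$ has $r_i>tF/(1024K)$, so there are at most $1024K/t$ of them. Denote the restriction to these rows by a subscript $t$. Sample a fresh matrix $\mat S$ from Lemma \ref{lem:sketch} with parameter $t$, and compute $\mat{BS}$, which has $\Ot(N)$ non-zero entries. Applying part (i) of that lemma to the rows of $\mat B$, and using \eqref{eq:rho}, we get
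\[
\rho(\mat A_t,\mat{BS})\le\Ot(1)\cdot\rho(\mat A,\mat B).
\]

The product $\mat A_t(\mat{BS})$ has only $\Ot(K)$ positions. So the promise of Theorem \ref{thm:entrywise} holds for it, with a parameter between $K$ and $\Ot(K)$. We run that algorithm with $\varepsilon$ reduced by a polylogarithmic factor. In time $\Ot(T_\delta)$, this gives every entry of $\mat A_t\mat{BS}$ to within $\nu=\varepsilon\rho/(16\sqrt K)$. Subtracting $\mat C_t\mat S$, which we compute exactly in time $\Ot(K)$, gives $\mat R_t\mat S$ to within $\nu$.

We decode each row and add the result to $\mat C$. This takes time $\Ot(K)$ and creates $\Ot(K)$ entries. By Lemma \ref{lem:sketch}(ii) and \eqref{eq:row}, the error in each entry is at most $2(\norm{\mat R}_F+\varepsilon\rho)/(16\sqrt K)$. There are $O(\log N)$ values of $t$.
\end{proof}

\begin{theorem}[Compressed algorithm]\label{thm:compressed}
There is a quantum algorithm with run-time $\Ot(T_\delta)$ that, for arbitrary $\mat A$ and $\mat B$, returns with high probability a matrix $\mat C$ with $O(K)$ non-zero entries such that
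\[
\norm{\mat C-\mat{AB}}_{\max}\le\frac{\tail_K(\mat{AB})+\varepsilon\rho}{\sqrt K},\qquad\text{and}\qquad\norm{\mat C-\mat{AB}}_F\le6\tail_K(\mat{AB})+2\varepsilon\rho .
\]
\end{theorem}

\begin{proof}
Start from $\mat C=0$. In each iteration, apply Lemma \ref{lem:refine} and keep only the $2K$ entries of $\mat C'$ of largest magnitude. Let $\mat R$ and $\mat R'$ be the residuals before and after an iteration. Write $E=\tail_K(\mat{AB})$ and $\zeta=(\norm{\mat R}_F+\varepsilon\rho)/(8\sqrt K)$.

The $(2K+1)$-st largest magnitude in $\mat{AB}$ is at most $E/\sqrt K$, so the $(2K+1)$-st largest in $\mat C'$ is at most $E/\sqrt K+\zeta$. At a position that is not kept, the entry of $\mat{AB}$ thus has magnitude at most $E/\sqrt K+2\zeta$. At a kept position, the error is at most $\zeta$. Hence
\begin{equation}\label{eq:max}
\norm{\mat R'}_{\max}\le E/\sqrt K+2\zeta .
\end{equation}
At most $3K$ positions are kept or hold one of the $K$ largest entries of $\mat{AB}$. On all other positions together, $\mat R'$ has Frobenius norm at most $E$. Therefore
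\[
\norm{\mat R'}_F\le E+\sqrt{3K}\,\norm{\mat R'}_{\max}\le3E+\tfrac12\big(\norm{\mat R}_F+\varepsilon\rho\big).
\]

By \eqref{eq:rho}, the residual after $h$ iterations has Frobenius norm at most $6E+\varepsilon\rho+2^{-h}\sqrt N\rho$. This is at most $6E+2\varepsilon\rho$ for all $h\ge\log_2(\sqrt N/\varepsilon)$. After one further iteration, \eqref{eq:max} bounds the max-norm error by $\frac52(E+\varepsilon\rho)/\sqrt K$. Running the algorithm with $7K$ in place of $K$ removes the factor $\frac52$, since $\sqrt7>\frac52$ and $\tail_{7K}\le\tail_K$.
\end{proof}

\section{Complexity comparison}

It remains to choose the threshold. By homogeneity and Theorem \ref{thm:rect},
\begin{equation}\label{eq:g}
g(\delta)=(1-\delta)\,\omega\Big(1,1,\frac\delta{1-\delta}\Big)-1\le\frac{(1-\delta)^2}{4\delta}\qquad\text{for }\delta\in[1/3,1/2].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
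In the circuit model, \eqref{eq:time} gives
\[
T_\delta=O\big((N+K)(K^{\delta/2}/\varepsilon+K^{g(\delta)+o(1)})\big).
\]
For $\delta=\sqrt2-1$ we have $(1-\delta)^2=2\delta^2$, so \eqref{eq:g} yields $g(\delta)\le\delta/2=\gamma$. The two bounds without fast matrix multiplication are the case $\delta=1/2$ of \eqref{eq:time}. The claims now follow from Theorems \ref{thm:entrywise} and \ref{thm:compressed}.
\end{proof}

\begin{corollary}
In the circuit model, the following can be computed with high probability in time $O(m^{1.2072})$:
\begin{enumerate}
\item[(i)] the Boolean product of two matrices, if the factors and the product have at most $m$ non-zero entries;
\item[(ii)] the reflexive transitive closure of a directed graph, if the closure contains at most $m$ pairs.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), estimate $K$ by Lemma \ref{lem:rows} and solve the entry-wise problem with $\varepsilon=1/2$. Since $\sigma_{i\ell}\le[\mat{AB}]_{i\ell}$, the output has the same support as $\mat{AB}$. For (ii), add the identity to the adjacency matrix and square it $O(\log m)$ times. Every intermediate matrix is contained in the closure.
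\end{proof}

A classical algorithm that enumerates the light terms pays $K^\delta$ where we pay $K^{\delta/2}/\varepsilon$. Its best threshold is $\delta=1/3$, where \eqref{eq:g} gives $g(\delta)\le1/3$. Better rectangular exponents cannot improve this, because the size of the first dense factor forces $g(\delta)\ge1-2\delta$.

The quantum advantage persists for polynomially small error. Let $\varepsilon=K^{-\mu}$ with $\mu\in[0,1/6]$. Solving $\delta/2+\mu=(1-\delta)^2/(4\delta)$ gives the run-time
\[
\Ot\big((N+K)K^{\gamma(\mu)+o(1)}\big),\qquad\text{where}\qquad\gamma(\mu)=\frac{\sqrt{1+(1+2\mu)^2}-1}2 .
\]
This exponent is below $1/3$ for every $\mu<1/6$.

The advantage also does not depend on Theorem \ref{thm:rect}. Since $(1-\delta,1-\delta,\delta)=(1-2\delta)(1,1,0)+\delta(1,1,1)$, convexity and homogeneity give $g(\delta)\le1-(4-\omega)\delta$. Taking $\delta=2/(9-2\omega)$ proves Theorem \ref{thm:main} with $\gamma=1/(9-2\omega)$. This is less than $0.235$ for $\omega<2.372$, and would be $1/5$ if $\omega=2$.

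Both parts of our algorithm reach their worst case on a single kind of instance: a square matrix of dimension $m^{1-\delta}$ with $m^\delta$ non-zero entries per column, multiplied by a dense matrix with $m^\delta$ columns. Any improvement of the exponent $(1+\sqrt2)/2$ has to speed up this product of a sparse and a dense matrix.

\end{document}
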